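# A SHORT PROOF THAT STRONG IP FORMULATIONS CAN NEED LARGE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under sign and slack conditions on the facets of an integer hull, Hojny bounded from below the ratio of two coefficients in every inequality that cuts off a given integer point. His proof estimates the multipliers in a conic combination of facet inequalities. This article proves the bound by writing down two feasible points. The argument needs neither LP duality, full dimension, nor a bounded direction. We use the sign normalization of the original proof and determine exactly when the assertion holds without it. Two feasible points also show, with no facet description, that a certain knapsack set in \(\{0,1\}^{2q}\), \(q\ge3\), requires a coefficient ratio above \(2^{q-3}\) in every \(\frac1\lambda\)-relaxation with \(\lambda\ge2\).

## 1. Introduction

Every set \(X\subseteq\{0,1\}^n\) has an integer programming (IP) formulation with coefficients in \(\{0,\pm1\}\), whereas the facets of \(\operatorname{conv}(X)\) can require huge coefficients [1]. Hojny [3] studied the formulations between these extremes, namely those that agree with \(\operatorname{conv}(X)\) on a grid of width \(\frac1\lambda\).

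His main result [3, Theorem 6] bounds the ratio of two coefficients in any valid inequality that cuts off a suitable integer point. An extension [3, Theorem 13], combined with the linear description of orbisacks found by Kaibel and Loos [4], shows that exponential ratios can be unavoidable already for \(\lambda=2\). All theorem numbers and comments on [3] refer to the preprint of December 10, 2018; we have not compared the journal text.

The proof in [3], which is the only one known to us, uses LP duality to write the inequality as a conic combination of facet inequalities. It then estimates four families of multipliers in order to bound the two coefficients separately. This suggests two questions. (Q1) Can the bound be proved without multipliers? (Q2) Can the exponential example be verified without knowing its facets?

We answer both by evaluating the inequality at two feasible points. Section 2.1 answers (Q1): one point lies on a coordinate line through the infeasible point, and the other lies between two of its lattice neighbors. Section 2.3 obtains the extension from the same computation. Section 2.4 answers (Q2) by a telescoping sum, for all \(\lambda\ge2\) at once.

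One detail of the original statement needs care. It allows the two relevant facet coefficients to be negative, and its proof takes them to be positive without loss of generality. This step exchanges the lower and upper bounds of a variable. If the hypotheses are not adapted accordingly, the statement is false. We first prove the theorem in the normalization of the original proof. Section 2.2 then shows that our argument also proves the unadapted statement in every instance in which it is true.

Testing an unknown inequality on well-chosen points is an old idea. It underlies lower bounds on the weights of threshold functions [2, 6] and the hiding sets of Kaibel and Weltge [5]. The bound in Theorem 4 and the infeasible points in Example 3 and Theorem 10 (for \(\lambda=2\)) come from [3]. Our contribution is the choice of the feasible points.

## 2. Lower Bounds on Coefficients via Two Feasible Points

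We use the following notions from [3]. Throughout, \(e_i\) is the \(i\)-th unit vector and \([n]=\{1,\dots,n\}\).

**Definition 1.** Let \(X\subseteq\{0,1\}^n\) and \(\lambda\in\mathbb Z_{>0}\). A linear inequality system is a *\(\frac1\lambda\)-relaxation* of \(X\) if its solutions in \(\{0,\frac1\lambda,\dots,1\}^n\) are exactly the points of this grid that lie in \(\operatorname{conv}(X)\). The *\(\rho\)-value* of a system is the largest ratio \(|c_i|/|c_j|\) of two non-zero coefficients within one of its inequalities \(c^\top x\le\delta\).

Given \(P\subseteq\mathbb R^n\) and \(\bar x\notin P\), a *cut* is an inequality \(c^\top x\le\delta\) that is valid for \(P\) and violated by \(\bar x\). Every cut satisfies
\[
c^\top(z-\bar x)<0\qquad\text{for all } z\in P. \tag{1}
\]
Substituting two points into (1) gives the following.

**Observation 2.** Let \(r\ge0\) and \(\tau,\theta>0\). If \(P\) contains \(\bar x-\tau e_j\) and \(\bar x+\theta(re_j-e_i)\), then every cut satisfies \(c_j>0\) and \(c_i>rc_j\).

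**Example 3.** Let \(X=\{x\in\mathbb Z_+^{n+1}:\sum_{t=1}^{n+1}2^{t-1}x_t\le2^n\}\) and \(\bar x=e_1+e_{n+1}\notin X\). The set \(X\) contains \(e_{n+1}=\bar x-e_1\) and \(2^ne_1=\bar x+(2^n-1)e_1-e_{n+1}\). Hence every cut has \(c_{n+1}/c_1>2^n-1\), which is twice the bound in [3, Example 10].

### 2.1. The Bound for General Integer Sets

Consider a non-empty polyhedron
\[
P=\{x\in[\ell,u]:Ax\le b\},
\]
where \(A\in\mathbb Z^{m\times n}\) and the entries of \(\ell\) and \(u\) are integral or infinite. Fix \(\bar x\in([\ell,u]\cap\mathbb Z^n)\setminus P\). Let \(s:=A\bar x-b\), and let \(G:=\{k\in[m]:s_k>0\}\neq\emptyset\) be the set of violated rows.

In [3], \(P\) is the convex hull of a set \(X\subseteq\mathbb Z^n\), the box \([\ell,u]\) is the smallest one containing \(X\), and \(Ax\le b\) lists the facet inequalities other than variable bounds, scaled to be integral. There, \(P\) must also be full-dimensional and have a bounded direction. We need none of these additional assumptions.

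**Theorem 4** (cf. [3, Theorem 6]). *Suppose that distinct \(i,j\in[n]\) satisfy the following conditions:*

1. *\(A_{ki}>0\) and \(A_{kj}>0\) for all \(k\in G\);*
2. *\(A_{ki}\ge s_k\) for all \(k\in G\);*
3. *\(\bar x_i>\ell_i\);*
4. *\(\bar x_j-\ell_j\ge\max_{k\in G}s_k\);*
5. *\(\bar x_j<u_j\);*
6. *for all \(k\notin G\), we have \(A_{ki},A_{kj}\ge0\), and \(\bar x+e_j\) satisfies row \(k\), that is, \(A_{kj}+s_k\le0\).*

*Then every cut \(c^\top x\le\delta\) satisfies \(c_i,c_j>0\) and*
\[
\frac{c_i}{c_j}>r:=\frac{\min_{k\in G}(A_{ki}-s_k)}{\max_{k\in G}(A_{kj}+s_k)}.
\]

**Proof.** Conditions 1 and 2 give \(r\ge0\). Let \(\tau:=\max_{k\in G}s_k\). By Observation 2, it suffices to show that \(P\) contains
\[
v:=\bar x-\tau e_j\qquad\text{and}\qquad w:=\frac{(\bar x-e_i)+r(\bar x+e_j)}{1+r}.
\]

The point \(v\) lies in \([\ell,u]\) by Condition 4. Moreover, \((Av-b)_k=s_k-\tau A_{kj}\le0\), because \(A_{kj}\ge1\) for \(k\in G\), and \(s_k\le0\le A_{kj}\) for \(k\notin G\).

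The point \(w\) lies in \([\ell,u]\), because \(\bar x-e_i\) and \(\bar x+e_j\) do by Conditions 3 and 5. Moreover,
\[
(1+r)(Aw-b)_k=r(A_{kj}+s_k)-(A_{ki}-s_k). \tag{2}
\]
For \(k\in G\), this is non-positive by the definition of \(r\). For \(k\notin G\), it is non-positive because \(A_{kj}+s_k\le0\le A_{ki}-s_k\) by Condition 6. ∎

### 2.2. Other Signs and Scalings

The reflection \(x_t\mapsto-x_t\) negates column \(t\) of \(A\), replaces \([\ell_t,u_t]\) by \([-u_t,-\ell_t]\), and preserves \(s\) and \(|c_t|\). Thus Theorem 4 yields \(c_i,c_j\ne0\) and \(|c_i|/|c_j|>r\) for all sign patterns, provided that all six conditions are read after reflecting. This is the reduction made in [3].

The statement printed there, however, keeps Conditions 3–5 in the original coordinates. The following example shows that this reading is too generous.

**Example 5.** Let
\[
X=\{x\in\mathbb Z^3:x_1\le0,\ x_2,x_3\ge0,\ -x_1+x_2+x_3\le2\}.
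\]
Its convex hull is a simplex with \(\ell=(-2,0,0)\) and \(u=(0,2,2)\). The point \(\bar x=(0,1,2)\) violates the only non-trivial facet inequality by \(1\). For \(i=1\) and \(j=2\), Conditions 3–5 hold, and Conditions 1, 2, and 6 hold after reflecting \(x_1\). Nevertheless, \(x_2+x_3\le2\) is a cut with \(c_1=0\).

The proof of Theorem 4 settles this reading completely, and it does so for arbitrarily scaled rows.

**Proposition 6.** *In the setting of Section 2.1, allow \(A\) to be real. Suppose that Conditions 3–5 hold, and that Conditions 1, 2, and 6 hold after reflecting none, one, or both of \(x_i\) and \(x_j\). Compute \(r\) after these reflections. Then the following are equivalent:*

*(a) every cut satisfies \(c_i,c_j\ne0\) and \(|c_i|/|c_j|\ge r\);*

*(b) both lines \(\bar x+\mathbb Re_i\) and \(\bar x+\mathbb Re_j\) meet \(P\).*

**Proof.** If \(\bar x+\mathbb Re_t\) misses \(P\), then \(\bar x\) violates an inequality describing the polyhedron \(P+\mathbb Re_t\). This inequality is a cut with \(c_t=0\). Hence (a) implies (b).

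Assume (b). Conditions 4 and 5 give \(\ell_j<\bar x_j<u_j\), so Condition 5 survives the reflections. After reflecting, Condition 1 forces the feasible points on the two lines to be \(\bar x-\tau'e_i\) and \(v=\bar x-\tau e_j\) with \(\tau',\tau>0\). The first point yields Condition 3. The verification of \(w\in P\) above used neither Condition 4 nor the integrality of \(A\). Thus Observation 2 applies to \(v\) and \(w\). ∎

### 2.3. Generalizations

The requirement in Condition 6 that \(\bar x+e_j\) satisfies all rows outside \(G\) can be dropped. It suffices to let every row violated by \(\bar x+e_j\) enter the bound.

**Theorem 7.** *In the setting of Section 2.1, suppose that Conditions 1–5 hold and that columns \(i\) and \(j\) of \(A\) are non-negative. Then every cut satisfies \(c_i,c_j>0\) and*
\[
\frac{c_i}{c_j}>r^*:=\min\Big\{\frac{A_{ki}-s_k}{A_{kj}+s_k}:k\in[m],\ A_{kj}+s_k>0\Big\}.
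\]

**Proof.** We have \(A_{ki}-s_k\ge0\) for every \(k\in[m]\). Hence \(r^*\ge0\), and (2) is non-positive for every \(k\) if \(r\) is replaced by \(r^*\). The rest of the proof of Theorem 4 is unchanged. ∎

This contains the extension in [3] to the set \(E:=\{k:s_k=0\}\) of tight rows, whose bound is the value of an optimization problem.

**Corollary 8** (cf. [3, Theorem 13]). *In addition to the assumptions of Theorem 7, suppose that \(\bar x+e_j\) satisfies every row \(k\) with \(s_k<0\). Then every cut satisfies \(c_i,c_j>0\) and*
\[
\frac{c_i}{c_j}>\inf_{\mu\in\mathbb R^E_+}
\frac{\min_{k\in G}(A_{ki}-s_k)+\sum_{k\in E}\mu_kA_{ki}}
{\max_{k\in G}(A_{kj}+s_k)+\sum_{k\in E}\mu_kA_{kj}}.
\]

**Proof.** The minimum \(r^*\) is attained at some \(k\in G\cup E\). If \(k\in G\), then \(r^*\) is at least the value of the fraction at \(\mu=0\). If \(k\in E\), then \(r^*=A_{ki}/A_{kj}\) is the limit of the fraction along \(\mu=te_k\) as \(t\to\infty\). ∎

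Non-negativity of \(A_{ki}\) and \(A_{kj}\) on tight rows is not listed in [3, Theorem 13], but the conclusion requires it. If a tight row had a negative entry in column \(t\in\{i,j\}\), adding a positive multiple of it to a violated row would produce a cut with \(c_t=0\).

**Remark 9.** For a non-empty polyhedron \(P\), the converse of Observation 2 holds as well, so nothing is lost by using only two points. Indeed, if the ray \(\bar x+\mathbb R_+d\) misses \(P\), then \(\bar x\) violates an inequality describing \(P-\mathbb R_+d\). This is a cut with \(c^\top d\ge0\). Now take \(d=-e_j\) and \(d=re_j-e_i\).

### 2.4. Strong Formulations of Binary Sets

To answer (Q2), consider the vertex set of the orbisack,
\[
X_q:=\Big\{x\in\{0,1\}^{2q}:\sum_{k=1}^q2^{q-k}(x_{q+k}-x_k)\le0\Big\}. \tag{3}
\]
A binary vector belongs to \(X_q\) if and only if its first half, read as a binary number, is at least its second half. Up to the order of the variables, this is the set in [3, Example 15], where the bound \(2^{q-3}-\frac12\) is obtained for \(\lambda=2\) by a case analysis of the facets.

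**Theorem 10.** *For all integers \(q\ge3\) and \(\lambda\ge2\), every \(\frac1\lambda\)-relaxation of \(X_q\) has \(\rho\)-value greater than \(2^{q-3}\).*

**Proof.** Let \(P:=\operatorname{conv}(X_q)\), \(K:=2^{q-3}\), and \(h:=(\frac12,\dots,\frac12)\in\mathbb R^{q-1}\). Define
\[
\bar x:=(h,\tfrac12,h,1),\qquad v:=(h,1,h,1),\qquad w:=(h+\tfrac1{2K}e_1,\,0,\,h,\,1).
\]
The point \(v\) is the midpoint of two binary vectors with equal halves, so \(v\in P\).

For \(0\le t<4K\), let \(\beta(t)\in\{0,1\}^{q-1}\) be the binary expansion of \(t\), leading digit first. The \(2K\) vectors
\[
(\beta(t+1),\,0,\,\beta(t),\,1),\qquad K\le t<3K,
\]
belong to \(X_q\), since their halves encode \(2t+2\) and \(2t+1\). The range of \(t\) is invariant under \(t\mapsto4K-1-t\), which complements all digits. Hence the average of \(\beta(t)\) is \(h\). The differences \(\beta(t+1)-\beta(t)\) sum to \(\beta(3K)-\beta(K)=e_1\). Thus the average of the \(2K\) vectors is \(w\), and \(w\in P\).

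Since \(0\in P\) and \(\lambda\ge2\), also \(\frac2\lambda v,\frac2\lambda w\in P\). The grid point \(\frac2\lambda\bar x\) violates the inequality in (3). Every \(\frac1\lambda\)-relaxation therefore contains an inequality \(c^\top x\le\delta\) violated by \(\frac2\lambda\bar x\). This inequality holds on \(X_q\) and hence on \(P\). By (1), we have \(c^\top(v-\bar x)<0\) and \(c^\top(w-\bar x)<0\). These say that \(c_q<0\) and \(c_1<Kc_q\), so \(|c_1|/|c_q|>K\). ∎

**Remark 11.** The complete linear description of \(\operatorname{conv}(X_q)\) from [4], see also [3, Section 2.4], has integral coefficients of absolute value at most \(2^{q-2}\). Theorem 10 is thus optimal up to a factor of \(2\), for every \(\lambda\ge2\).

## 3. Conclusions and Outlook

Concerning (Q1), Hojny's bound and its extension to tight rows reduce to checking that two explicit points are feasible. Concerning (Q2), such points can be obtained by averaging elements of \(X\), so the facets need not be known. By Remark 9, two points suffice whenever all cuts of a fixed point have a large ratio in the same two coordinates, with fixed signs. It would be interesting to find equally short certificates for situations in which the pair of coordinates depends on the cut.
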